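# A characterization of symmetric cones by logarithmic-quadratic proximal terms

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel logarithmic-quadratic proximal (LQP) alternating direction method is analyzed on the nonnegative orthant, where it uses the term $U_k^2u^{-1}$, but it has been tested on the positive semidefinite cone. In this paper, we determine the proper cones on which this term has a counterpart. We consider terms that, like the original, are quadratic in the previous iterate, are smooth gradients in the new iterate, and take values in the cone. We prove that such a term, with solvable subproblems and the LQP three-point inequality, exists if and only if the cone is homogeneous and is self-dual for the inner product defined by the proximal weight. The term is then unique: it is the second derivative of the Jordan-algebraic map $u\mapsto u\circ\log u$. Examples show that neither the gradient condition nor the condition on the values can be omitted.

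## 1 Introduction

Consider the structured variational inequality: find $(x_1,x_2)\in\mathcal D$ such that

$$
(x_1'-x_1)^Tf_1(x_1)+(x_2'-x_2)^Tf_2(x_2)\ge0,\qquad\forall (x_1',x_2')\in\mathcal D, \tag{1.1}
$$

where $f_1,f_2$ are monotone, $K_1,K_2$ are closed convex cones, and

$$
\mathcal D=\{(x_1,x_2)\in K_1\times K_2\mid Ax_1+Bx_2=b_0\}.
$$

He [2] proposed a splitting method whose two subproblems are solved in parallel. For nonnegative orthants, Yuan and Li [3] regularized the alternating direction subproblems with the LQP term of Auslender, Teboulle and Ben-Tiba [4]. Bnouhachem and Hamdi [1] combined the two ideas. Each subproblem of their method is an equation

$$
q(u)+R\big[(u-u^k)+\mu(u^k-U_k^2u^{-1})\big]=0, \tag{1.2}
$$

where $u^k>0$, $U_k=\operatorname{diag}(u^k)$, $\mu\in(0,1)$, and $R$ is a positive diagonal matrix. The analysis uses the form of (1.2) only through [1, Lemma 2.2]. For continuous monotone $q$, that lemma gives a unique solution $u>0$, and for all $v\ge0$,

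$$
(v-u)^Tq(u)\ge\frac{1+\mu}{2}\big(\|u-v\|_R^2-\|u^k-v\|_R^2\big)+\frac{1-\mu}{2}\|u^k-u\|_R^2 . \tag{1.3}
$$

The experiments in [1, Section 5], however, are run on the positive semidefinite cone, and $U_k^2u^{-1}$ is not defined there. Two obvious matrix readings of it violate (1.3), as Example 5.2 shows. This raises a question: *for which cones and weights $R$ does (1.2) have a counterpart satisfying (1.3), and how many counterparts are there?*

Interior proximal methods for semidefinite and second-order cones were developed by Doljansky and Teboulle [5] and by Auslender and Teboulle [6]. Later, López and Papa Quiroz [7] and Miao and Chen [8] studied proximal distances on symmetric cones. These works construct distances on a given cone. The closest converse results that we know concern barriers. Self-scaled barriers exist exactly on symmetric cones, and they have been classified [9–11]. Hildebrand [12] obtained Jordan algebras from potentials with parallel third derivative. Those results assume an exact identity for the potential.

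Here we start from an inequality. For terms that are quadratic in $u^k$, smooth gradients in $u$, and cone-valued, we show that solvability and a weak form of (1.3) force the cone to be symmetric and determine the term. To our knowledge, this necessity and uniqueness are new.

Existence is the easier direction, and it uses a standard integral representation from matrix analysis [13]. For necessity, we read a third derivative as a commutative product, as in [12]. We then show that a generic interior point has a unique finest orthogonal decomposition in the cone. The key step borrows Liouville's device of treating a logarithm as an independent variable [14].

## 2 The proposed LQP term

In this section, we state the assumptions and the main theorem, and we prove its existence part.

Throughout, $K\subset\mathbb R^n$ is a proper cone (closed, convex, pointed, with nonempty interior $\Omega$), $R$ is any symmetric positive definite matrix, and $\mu\in(0,1)$. We put $\langle u,v\rangle=u^TRv$. Norms, orthogonality, gradients, adjoints, projections and the dual cone $K^*$ refer to this inner product. The function

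$$
\delta(u)=\min\{\langle u,p\rangle\mid p\in K^*,\ \|p\|=1\}
$$

is continuous, and it is positive on $\Omega$.

We call $K$ *$R$-symmetric* if $K=K^*$ and the linear automorphisms of $K$ act transitively on $\Omega$. By the Koecher–Vinberg theorem [15, Theorems III.2.1 and III.3.1], this holds if and only if $K$ is the set of squares of a Jordan product $\circ$, with a unit $e$, such that $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$.

The first lemma collects standard properties of the projection $P_K$; see [16].

**Lemma 2.1** *Let $K=K^*$. Every $z\in\mathbb R^n$ has a unique decomposition $z=a-b$ with $a,b\in K$ and $\langle a,b\rangle=0$. The map*

$$
|z|:=a+b=2P_K(z)-z
$$

*is a nonexpansive, positively homogeneous gradient map, and it preserves the norm. In particular, its derivative $S(z)$ exists almost everywhere. Wherever $S(z)$ exists, it is self-adjoint with spectrum in $[-1,1]$.*

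Write $y$ for $u^k$, and replace $U_k^2u^{-1}$ in (1.2) by an unknown term $Q_u(y)$:

$$
q(u)+R\big[(u-y)+\mu(y-Q_u(y))\big]=0. \tag{2.1}
$$

**Assumption A** $Q_u(y)=Q_u(y,y)$, where $Q_u(\cdot,\cdot)$ is a symmetric bilinear map into $\mathbb R^n$ whose coefficients are $C^\infty$ functions of $u\in\Omega$. Moreover, for every $y\in\Omega$:

- (A1) $u\mapsto Q_u(y)$ is a gradient on $\Omega$;
- (A2) $Q_u(y)\in K$ for all $u\in\Omega$.

**Assumption B** There is $\kappa>0$ such that, for every constant map $q$ and every $y\in\Omega$:

- (B1) equation (2.1) has a solution $u\in\Omega$;
- (B2) every solution $u\in\Omega$ satisfies

$$
(v-u)^Tq\ge\frac\kappa2\big(\|u-v\|^2-\|y-v\|^2\big),\qquad\forall v\in K.
$$

Condition (A1) says that the regularization comes from a proximal function. Assumption B is weaker than the conclusion of [1, Lemma 2.2]. It involves only constant maps, requires no uniqueness, leaves $\kappa$ free, and omits the last term of (1.3).

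**Theorem 2.1** *A term $Q$ satisfying Assumptions A and B exists if and only if $K$ is $R$-symmetric. In that case $\kappa=1+\mu$, and the only such term is*

$$
Q_u(y)=D^2g(u)[y,y],\qquad g(u)=u\circ\log u. \tag{2.2}
$$

Necessity and uniqueness are proved in Sections 3 and 4. The next theorem gives existence, with the full inequality (1.3).

**Theorem 2.2** *Let $K$ be $R$-symmetric. Then (2.2) satisfies Assumption A. For every continuous monotone $q:K\to\mathbb R^n$ and every $y\in\Omega$, equation (2.1) has a unique solution $u\in\Omega$, and (1.3) holds with $u^k=y$ for all $v\in K$.*

*Proof* We use standard facts from [15, Chapters II–IV]. Let $P(\cdot)$ be the quadratic representation, and let $\varphi(u)=\langle e,\log u\rangle$. This is a positive combination of the log-determinants of the simple ideals. Hence $\nabla\varphi(u)=u^{-1}$, with derivative $-P(u)^{-1}$.

The map $x\mapsto\bar x=P(u^{-1/2})x$ preserves $K$, sends $u$ to $e$, and changes $\varphi$ by a constant. Expanding $\varphi$ at $e$ gives, for $v\in K$ and all $w,y$,

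$$
\begin{aligned}
D^3\varphi(u)[v,y,y]&=2\langle\bar v,\bar y^2\rangle\ge0,\\
D^4\varphi(u)[w,w,y,y]&=-2\langle\bar w^2,\bar y^2\rangle-4\|\bar w\circ\bar y\|^2\le0.
\end{aligned}\tag{2.3}
$$

By the spectral theorem,

$$
g(u)=\int_0^\infty\Big(\frac{u}{1+s}-e+s\nabla\varphi(u+se)\Big)ds. \tag{2.4}
$$

The integrand and its derivatives in $u$ are $O(s^{-2})$ as $s\to\infty$, locally uniformly on $\Omega$. Thus $g=\nabla h$ for a smooth $h$, and

$$
D^jh(u)=\int_0^\infty sD^j\varphi(u+se)\,ds,\qquad j\ge3.
$$

By (2.3), $Q_u(y)\in K^*=K$ for all $y\in\mathbb R^n$. Also, the function $\beta(u)=-\langle y,Dg(u)y\rangle$ is convex, and its gradient is $-Q_u(y)$. This proves Assumption A.

Let $y\in\Omega$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $u$, and let $p$ be the spectral idempotent belonging to $\lambda_-$. We have $P(u+se)\preceq(\lambda_++s)^2I$ and $P(u+se)p=(\lambda_-+s)^2p$. Differentiating (2.4), we obtain

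$$
Dg(u)\preceq(1+\log\lambda_+)I,\qquad Dg(u)p=(1+\log\lambda_-)p.
$$

Therefore

$$
\beta(u)\ge-(1+\log\lambda_+)\|y\|^2+\delta(y)^2\log(\lambda_+/\lambda_-).
$$

So $\beta$ tends to $+\infty$ at every boundary point of $K$, and its extension by $+\infty$ is closed and convex. Let $N_K$ be the normal cone map. By [17, Theorems 1 and 3], the operator $R^{-1}q+N_K+\mu\,\partial\beta$ is maximal monotone. Its domain is $\Omega$, where $N_K=\{0\}$. By Minty's theorem, there is exactly one $u\in\Omega$ with

$$
u+R^{-1}q(u)+\mu\nabla\beta(u)=(1-\mu)y.
$$

This is (2.1).

Finally, $Dg(tu)=Dg(u)+(\log t)I$ for $t>0$. Hence $Q_u(u,d)=d$, and the symmetry of $D^3h$ gives $\langle u,Q_u(d)\rangle=\|d\|^2$. With $d=y-u$, equation (2.1) becomes

$$
R^{-1}q(u)=(1+\mu)d+\mu Q_u(d).
$$

Now (1.3) follows from $\langle v-u,Q_u(d)\rangle\ge-\|d\|^2$ and the identity

$$
2\langle v-u,d\rangle=\|u-v\|^2-\|y-v\|^2+\|d\|^2. \tag{2.5}
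$$

$\square$

## 3 Basic results

In this section, we put the assumptions in algebraic form and study the equation $|z|=u$.

**Lemma 3.1** *Suppose that each $Q_u$ is a quadratic map, $Q_u(y)=Q_u(y,y)$. Then (B2) holds if and only if $\kappa=1+\mu$ and, for all $u\in\Omega$ and $d\in\mathbb R^n$,*

$$
Q_u(u,d)=d,\qquad Q_u(d)\in K^*,\qquad\langle u,Q_u(d)\rangle\le\frac{1+\mu}{2\mu}\|d\|^2. \tag{3.1}
$$

*Proof* Every pair $u,y\in\Omega$ satisfies (2.1) for exactly one constant $q$. Put $d=y-u$ and $W=R^{-1}q-\kappa d$, so that

$$
W=\mu\big(Q_u(u)-u\big)+\big[2\mu Q_u(u,d)-(\kappa-1+\mu)d\big]+\mu Q_u(d).
$$

By (2.5), (B2) says that $\langle v-u,W\rangle\ge-\frac\kappa2\|d\|^2$ for all $v\in K$. Equivalently,

$$
W\in K^*,\qquad\langle u,W\rangle\le\frac\kappa2\|d\|^2. \tag{3.2}
$$

If (3.2) holds, then $\delta(u)\|W\|\le\frac\kappa2\|d\|^2$ for all small $d$. So the constant and linear parts of $W$ vanish. Taking $d=u$ in the linear part gives $\kappa=1+\mu$, and then $Q_u(u,d)=d$ and $W=\mu Q_u(d)$. The rest of (3.1) follows from (3.2) by scaling. Conversely, $\kappa=1+\mu$ and (3.1) give (3.2). $\square$

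Define the linear operator $L_u(x)$ by $L_u(x)y=Q_u(x,y)$.

**Lemma 3.2** *Under Assumptions A and B, we have $K=K^*$, and there is a smooth gradient map $g=\nabla h$ on $\Omega$ such that*

$$
Q_u=D^2g(u),\qquad Dg(u)u=g(u)+u. \tag{3.3}
$$

*In particular, $\langle v,Q_u(x,y)\rangle$ is symmetric in $v,x,y$. Moreover,*

$$
L_u(u)=I,\qquad L_u(v)\succeq0\quad(v\in K),\qquad Q_u(x)\in K\quad(x\in\mathbb R^n). \tag{3.4}
$$

*Proof* By (A1) and polarization, $u\mapsto Q_u(x,y)$ is a gradient for all $x,y\in\mathbb R^n$. Hence there is a smooth field $\Lambda(u)$ of self-adjoint operators with

$$
\langle x,D\Lambda(u)[v]\,y\rangle=\langle v,Q_u(x,y)\rangle .
$$

By (3.1), $D\Lambda(u)[v]\,u=v$. Thus $g(u)=\Lambda(u)u-u$ has the self-adjoint derivative $\Lambda(u)$. It follows that $g=\nabla h$ and $\langle v,Q_u(x,y)\rangle=D^3h(u)[v,x,y]$. This gives (3.3), and also $\langle u,Q_u(y)\rangle=\|y\|^2$.

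Since $u=Q_u(u)\in K^*$ for $u\in\Omega$, we have $K\subset K^*$. Conversely, let $x\in K^*$ and $y\in\Omega$. Apply (B1) with $q=R[(1-\mu)y-x]$. We get $u\in\Omega$ with $u-w=x$, where $w=\mu Q_u(y)$ lies in $K$ by (A2). Then

$$
\|u-x\|^2=\langle u,w\rangle-\langle x,w\rangle\le\mu\|y\|^2 .
$$

Letting $y\to0$ shows that $x\in K$. So $K=K^*$, and (3.4) follows from (3.1). $\square$

In the rest of Sections 3 and 4 we use only the conclusions of Lemma 3.2, and $g$ denotes the map given there.

We call $a$ a *component* of $u\in\Omega$ if $a\in K$, $u-a\in K$ and $\langle a,u-a\rangle=0$. Equivalently, $|2a-u|=u$. A nonzero component satisfies

$$
\|a\|=\langle u,a\rangle/\|a\|\ge\delta(u). \tag{3.5}
$$

**Lemma 3.3** *A vector $a$ is a component of $u\in\Omega$ if and only if $Q_u(a)=a$. Equivalently, $|z|=u$ if and only if $Q_u(z)=u$. In that case $-I\preceq L_u(z)\preceq I$.*

*Proof* Put $b=u-a$ and $z=a-b$. If $a$ is a component, then

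$$
0=\langle a,b\rangle=\langle u,Q_u(a,b)\rangle=\langle a,L_u(b)a\rangle+\langle b,L_u(a)b\rangle .
$$

Both operators are positive semidefinite, so $L_u(a)b=0$. Thus $Q_u(a)=Q_u(a,u)=a$.

Conversely, if $Q_u(a)=a$, then $Q_u(b)=b$ and $Q_u(a,b)=0$. Hence $a,b\in K$ and $\langle a,b\rangle=0$. The remaining claims follow from $Q_u(z)-u=4(Q_u(a)-a)$, $I+L_u(z)=2L_u(a)$ and $I-L_u(z)=2L_u(b)$. $\square$

Let $\mathcal O=\{z\mid |z|\in\Omega\}$, which is open. For $z\in\mathcal O$, with $u=|z|$ and $z=a-b$ as in Lemma 2.1, put

$$
M(z)=L_u(z),\qquad N(z)=D^3g(u)[z,z,\cdot\,].
$$

The *orbit* of $z$ is the pair of curves

$$
z_\tau=e^\tau a-e^{-\tau}b,\qquad u_\tau=|z_\tau|=e^\tau a+e^{-\tau}b\in\Omega,\qquad\tau\in\mathbb R.
$$

They satisfy $\dot z_\tau=u_\tau$ and $\dot u_\tau=z_\tau$. Consequently,

$$
\frac{d}{d\tau}M(z_\tau)=N(z_\tau)+I. \tag{3.6}
$$

We also need the function

$$
\chi(s)=\sum_{j\ge1}\frac{2s^{2j-1}}{4j^2-1}.
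$$

It is an odd increasing homeomorphism of $[-1,1]$. Summing the series gives

$$
\chi(\tanh\theta)=\coth\theta-\frac{\theta}{\sinh^2\theta},\qquad\theta\ne0.
$$

The next lemma shows that $M$ is determined by the projection onto $K$.

**Lemma 3.4** *The map $|\cdot|$ is $C^1$ on $\mathcal O$. At every $z\in\mathcal O$, with $u=|z|$,*

$$
M=\chi(S),\qquad(N-I)S=-2M,\qquad Sz=u,\qquad Su=z,\qquad Nz=-z. \tag{3.7}
$$

*Along an orbit, $S(z_\tau)$ has a fixed eigenbasis, and each eigenvalue is either constantly $\pm1$ or of the form $\tanh(\tau+\theta)$.*

*Proof* Suppose first that $S=S(z)$ exists. The Lipschitz map $\Phi_\tau(x)=\cosh\tau\,x+\sinh\tau\,|x|$ sends $z$ to $z_\tau$ and has the inverse $\Phi_{-\tau}$. Its derivative at $z$ is invertible, so $\Phi_{-\tau}$ is differentiable at $z_\tau$. Since $|\Phi_\tau(x)|=\sinh\tau\,x+\cosh\tau\,|x|$, the derivative $S(z_\tau)$ exists for every $\tau$, and

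$$
S(z_\tau)=(\sinh\tau\,I+\cosh\tau\,S)(\cosh\tau\,I+\sinh\tau\,S)^{-1}.
$$

This gives the statement about eigenvalues.

Homogeneity gives $Sz=u$, and differentiating $|z_\tau|=u_\tau$ gives $Su=z$. Differentiating the identity $Q_{|z|}(z)=|z|$ gives $NS+2M=S$. Applying this to $u$ gives $Nz=-z$.

Let $v$ be an eigenvector with eigenvalue $s(\tau)$, and put $\ell(\tau)=M(z_\tau)v$. By (3.6) and $NS+2M=S$,

$$
s(\tau)(\dot\ell-2v)+2\ell=0.
$$

If $s=\tanh\vartheta$ with $\vartheta=\tau+\theta$, this reads

$$
\frac{d}{d\tau}(\sinh^2\vartheta\;\ell)=2\sinh^2\vartheta\;v.
$$

Integrating from $\vartheta=0$ gives $\ell=\chi(s)v$. If $s=\pm1$, then $\ell=\pm v+e^{\mp2\tau}c$ for a constant vector $c$. By Lemma 3.3, $\ell$ is bounded on $\mathbb R$, so $c=0$. Hence $M=\chi(S)$.

Thus $S$ agrees almost everywhere on $\mathcal O$ with the continuous field $\chi^{-1}(M)$. A Lipschitz map with this property is $C^1$. The preceding argument therefore applies at every point of $\mathcal O$. $\square$

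We call $u\in\Omega$ *regular* if $S(z)$ is invertible for all $z$ with $|z|=u$. The map $|\cdot|:\mathcal O\to\Omega$ is $C^1$, and it is proper because it preserves the norm. By Sard's theorem and properness, the regular points form a dense open subset of $\Omega$.

Near a regular point, the solutions of $|z|=u$ form finitely many disjoint continuous branches. Each branch $X$ solves $Q_u(X(u))=u$, and the Jacobian $2M=2\chi(S)$ of this equation is invertible. So $X$ is $C^\infty$. Its derivative $DX=S(X)^{-1}$ is self-adjoint and satisfies $DX\,u=X$ and $DX\,X=u$. Differentiating these two identities, we get

$$
D^2X[u,\cdot\,]=0,\qquad D^2X[X,\cdot\,]=I-S(X)^{-2}. \tag{3.8}
$$

**Lemma 3.5** *Let $\rho(t,\lambda)$ be a real analytic germ at $(1,0)$ that is algebraic over $\mathbb R(t,\lambda)$. If $\rho(e^\tau,\tau)=0$ for all small $\tau$, then $\rho=0$.*

*Proof* For polynomials, this is the linear independence of the functions $\tau^ie^{j\tau}$. In general, analytic germs form an integral domain. So a nonzero $\rho$ satisfies an equation $\sum_jp_j\rho^j=0$ with polynomial coefficients and $p_0\ne0$. Then $p_0(e^\tau,\tau)=0$, a contradiction. $\square$

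The following theorem is the main step.

**Theorem 3.1** *If $u$ is regular and $|x|=|z|=u$, then $S(x)^2z=z$.*

*Proof* Let $X$ and $Z$ be the branches through $x$ and $z$, defined on an open set $\mathcal U$ of regular points. We will show that $D^2X[Z,Z]=0$. In Steps 1 and 2, the operators $M,N,S$ are evaluated on the branch $Z$.

*Step 1: the orbits of $X$.* Fix any $u_0\in\mathcal U$, and put $\Psi_\tau(w)=\cosh\tau\,w+\sinh\tau\,X(w)$. For $w$ near $u_0$ and small $\tau$, the orbit of $X(w)$ consists of $w_\tau=\Psi_\tau(w)$ and $x_\tau=X(w_\tau)$. By (3.3) and Lemma 3.3,

$$
\frac{d^2}{d\tau^2}g(w_\tau)=g(w_\tau)+2w_\tau,\qquad\frac{d^2}{d\tau^2}(\tau x_\tau)=\tau x_\tau+2w_\tau .
$$

So $g(w_\tau)-\tau x_\tau$ equals its own second derivative. With $g_1=Dg\,X-X$, we obtain, near $u_0$,

$$
(g-\tau X)(\Psi_\tau(w))=\cosh\tau\,g(w)+\sinh\tau\,g_1(w),
$$

$$
X(\Psi_\tau(w))=\sinh\tau\,w+\cosh\tau\,X(w).
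$$

Keep $\tau$ fixed and differentiate these identities in $w$ at $u_0$. All derivatives of $\Psi_\tau$ and of the right-hand sides are linear combinations of $e^{\pm\tau}$, and $D\Psi_0=I$. The chain rule and induction on $j$ give

$$
D^jX(\Psi_\tau(u_0))=H_j(e^\tau),\qquad D^jg(\Psi_\tau(u_0))=G_j(e^\tau)+\tau H_j(e^\tau).
$$

Here $G_j(t)$ and $H_j(t)$ are symmetric multilinear maps whose coefficients are rational in $t$, with no pole at $t=1$.

We now treat $\tau$ and $e^\tau$ as independent variables. Put $F_j(t,\lambda)=G_j(t)+\lambda H_j(t)$, and consider the equation

$$
F_2(t,\lambda)[\eta,\eta]=\tfrac12(t+t^{-1})u_0+\tfrac12(t-t^{-1})X(u_0). \tag{3.9}
$$

At $(t,\lambda)=(1,0)$ it has the solution $\eta=Z(u_0)$, with invertible Jacobian $2M$. By the implicit function theorem for Nash functions [18, Sections 2.9 and 8.1], the local solution $\eta(t,\lambda)$ is analytic and its coordinates are algebraic over $\mathbb R(t,\lambda)$. By local uniqueness, $\eta(e^\tau,\tau)=Z(\Psi_\tau(u_0))$.

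The last identity in (3.7) shows that

$$
F_3(t,\lambda)[\eta,\eta,\eta]+\eta=0 \tag{3.10}
$$

on the curve $(t,\lambda)=(e^\tau,\tau)$. By Lemma 3.5, (3.10) holds in a full neighborhood of $(1,0)$. Differentiate (3.9) and (3.10) in $\lambda$ at $(1,0)$, and put $\zeta=\partial_\lambda\eta(1,0)$. At $u_0$ we get

$$
D^2X[Z,Z]=-2M\zeta,\qquad D^3X[Z,Z,Z]=-(3N+I)\zeta. \tag{3.11}
$$

The first equation defines $\zeta$ as a smooth vector field on $\mathcal U$. Since $u_0$ was arbitrary, both equations hold throughout $\mathcal U$.

*Step 2: the orbit of $z$.* Evaluate (3.11) along the orbit $(z_\tau,u_\tau)$ of $z$, for small $\tau$. By (3.8), the derivative of $D^2X[Z,Z]$ along this orbit is $D^3X[Z,Z,Z]$. Using (3.6), we obtain

$$
-2(N+I)\zeta-2M\dot\zeta=-(3N+I)\zeta .
$$

Thus $2M\dot\zeta=(N-I)\zeta=-2MS^{-1}\zeta$, by (3.7). Put $\xi(\tau)=X(u_\tau)$. Then $\ddot\xi=D^2X[Z,Z]+\xi$. Since $M$ is invertible, we have the system

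$$
\dot\zeta=-S^{-1}\zeta,\qquad\ddot\xi-\xi=-2\chi(S)\zeta. \tag{3.12}
$$

It decouples in the fixed eigenbasis of Lemma 3.4.

- For an eigenvalue $\tanh(\tau+\theta_j)$, we have $\theta_j\ne0$ by regularity, and $\zeta_j=c_j/\sinh(\tau+\theta_j)$. The function $(\tau+\theta_j)\zeta_j$ solves the second equation, because
$$
\Big(\frac{d^2}{d\vartheta^2}-1\Big)\frac{\vartheta}{\sinh\vartheta}=-\frac{2\chi(\tanh\vartheta)}{\sinh\vartheta}.
$$
- For an eigenvalue $\pm1$, we have $\zeta_j=c_je^{\mp\tau}$, and $\tau\zeta_j$ solves the second equation.

The homogeneous solutions of the second equation are combinations of $e^{\pm\tau}$. Hence $\xi=\tau\zeta+\omega$, where both $\zeta$ and $\omega$ are rational in $e^\tau$. But $|\xi|=u_\tau$, so

$$
\tau^2\|\zeta\|^2+2\tau\langle\zeta,\omega\rangle+\|\omega\|^2-\|u_\tau\|^2=0 .
$$

The coefficients of this polynomial in $\tau$ are rational in $e^\tau$. By Lemma 3.5 they vanish, and so $\zeta=0$. By (3.11), $D^2X(u)[z,z]=0$.

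*Step 3.* Since $DX$ is self-adjoint, the trilinear form $\langle\cdot,D^2X[\cdot,\cdot]\rangle$ is symmetric. By (3.8),

$$
0=\langle x,D^2X(u)[z,z]\rangle=\langle z,(I-S(x)^{-2})z\rangle .
$$

As $S(x)^{-2}\succeq I$, this forces $S(x)^2z=z$. $\square$

## 4 Symmetry of the cone and uniqueness of the term

In this section, we complete the proof of Theorem 2.1.

We call a nonzero element of $K$ *indecomposable* if it is not a sum of two nonzero orthogonal elements of $K$. Every $u\in\Omega$ can be written as

$$
u=a_1+\dots+a_r,\qquad a_i\text{ indecomposable and pairwise orthogonal}. \tag{4.1}
$$

Indeed, take an orthogonal decomposition in $K$ with the largest number of nonzero terms. If one term split, its two parts would be orthogonal to the other terms, because inner products on $K$ are nonnegative. This would contradict maximality.

**Lemma 4.1** *Let $u$ be regular.*

1. *If $a$ and $a'$ are components of $u$, then so is $Q_u(a,a')$.*
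2. *For any decomposition (4.1), the components of $u$ are exactly the $2^r$ subsums. Moreover, $\delta(u)=\min_i\|a_i\|$.*

*Proof* Write $xy=Q_u(x,y)$. For a component $a$, put $b=u-a$, $z=a-b$ and $V(a)=\{x\mid ax=x\}$. By Lemma 3.4, $L_u(a)=\frac12(I+\chi(S(z)))$. Hence

$$
V(a)=\ker(S(z)-I),\qquad V(b)=\ker L_u(a)=\ker(S(z)+I),
$$

and these subspaces are orthogonal. By Theorem 3.1, every component $a'$ lies in $V(a)\oplus V(b)$. So $aa'\in V(a)$, and by symmetry

$$
aa'\in V(a)\cap V(a'). \tag{4.2}
$$

Next, $V(a)$ is closed under squaring. If $x\in V(a)$, then $x^2\in K$ and $\langle x^2,b\rangle=\langle x,bx\rangle=0$. Thus $|z+tx^2|=u+tx^2$ for $t\ge0$, which gives $S(z)x^2=x^2$.

Put $b'=u-a'$, $c=aa'$ and $d=ab'$, so that $c+d=a$. By (4.2) and closure under squaring,

$$
cd=c-c^2\in V(a'),\qquad cd=d-d^2\in V(b').
$$

Hence $cd=0$ and $c^2=c$. By Lemma 3.3, this proves part 1.

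For part 2, every subsum is clearly a component. Let $a'$ be any component. Then $a_i=a_ia'+a_ib'$ is an orthogonal decomposition in $K$, by part 1 and (4.2). So $a_ia'\in\{0,a_i\}$, and $a'=\sum_ia_ia'$ is a subsum.

Finally, let $p$ attain the minimum that defines $\delta(u)$. For every unit vector $v\in K$ we have $\langle u-\delta(u)p,v\rangle\ge0$, with equality at $v=p$. So $\delta(u)p$ is a nonzero component. It is therefore a nonempty subsum, and $\delta(u)\ge\min_i\|a_i\|$. The reverse inequality is (3.5). $\square$

**Lemma 4.2** *There is a vector $e\in\Omega$ such that $\sum_ia_i/\|a_i\|=e$ for every regular $u$ and its decomposition (4.1).*

*Proof* Fix a regular point $u_0=\sum_{i=1}^ra_i$, decomposed as in (4.1). Put $p_i=a_i/\|a_i\|$ and $e=\sum_ip_i$. Every combination of the $a_i$ with positive coefficients lies in $\varepsilon u_0+K$ for some $\varepsilon>0$, so $e\in\Omega$. We claim that $\delta(e)\ge1$.

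Near $u_0$, the components of $u$ form $2^r$ smooth branches. Let $a_i(u)$ be the branch through $a_i$. For $i\ne j$, the component $Q_u(a_i(u),a_j(u))$ vanishes at $u_0$. By (3.5) and continuity, it vanishes near $u_0$. Then $u-\sum_ia_i(u)$ is a component by Lemma 3.3, and it vanishes for the same reason.

So the $a_i(u)$ are pairwise orthogonal and sum to $u$. They are indecomposable, since otherwise $u$ would have more than $2^r$ components.

For $c\in\mathbb R^r_{++}$, define $\Gamma_c(u)=\sum_ic_ia_i(u)\in\Omega$. The polynomial $c\mapsto\det D\Gamma_c(u_0)$ equals $1$ at $c=(1,\dots,1)$, so it is nonzero for a dense set of $c$. For such $c$, the image under $\Gamma_c$ of every neighborhood of $u_0$ contains a regular point.

We can therefore choose $c^m\to(1/\|a_i\|)_i$ and $u^m\to u_0$ such that each $\Gamma_{c^m}(u^m)$ is regular. The vectors $c_i^ma_i(u^m)$ form a decomposition (4.1) of this point. Lemma 4.1 gives

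$$
\delta\big(\Gamma_{c^m}(u^m)\big)=\min_ic^m_i\|a_i(u^m)\|\longrightarrow1 .
$$

Since $\Gamma_{c^m}(u^m)\to e$, the claim follows.

Let $e'$ be obtained in the same way from another regular point. Since $\delta(e')\ge1$,

$$
\langle e',e\rangle=\sum_i\langle e',p_i\rangle\ge r=\|e\|^2 .
$$

By symmetry, $\langle e,e'\rangle\ge\|e'\|^2$. Adding the two inequalities gives $\|e-e'\|^2\le0$. $\square$

We can now identify the cone.

**Theorem 4.1** *Under Assumptions A and B, the cone $K$ is $R$-symmetric.*

*Proof* With $e$ from Lemma 4.2, define $x\circ y=Q_e(x,y)$. This product is commutative, has the unit $e$, and satisfies $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$. Since $\langle e,x\circ x\rangle=\|x\|^2$, the set of squares is closed, and the algebra is formally real: $\sum_j x_j\circ x_j=0$ implies that all $x_j=0$.

Let $u$ be regular, and write $u=\sum_i\lambda_ip_i$ with $\lambda_i=\|a_i\|$ and $p_i=a_i/\lambda_i$. By Lemma 4.2, the vectors $p_i$ and $p_i+p_j$ ($i\ne j$) are components of $e$. By Lemma 3.3,

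$$
p_i\circ p_i=p_i,\qquad p_i\circ p_j=0\quad(i\ne j).
$$

Thus $u$ generates an associative subalgebra. The identities expressing power-associativity are polynomial and hold on a nonempty open set, so they hold everywhere.

Jordan, von Neumann and Wigner [19] proved that a finite-dimensional, commutative, power-associative, formally real algebra satisfies the Jordan identity. Hence $\circ$ is a Jordan product.

All squares lie in $K$, by (3.4). Every regular $u$ is the square of $\sum_i\sqrt{\lambda_i}\,p_i$, and regular points are dense in $K$. So $K$ is the set of squares, and it is $R$-symmetric. $\square$

**Theorem 4.2** *At most one term satisfies Assumptions A and B.*

*Proof* Let $Q$ and $\tilde Q$ be two such terms, with maps $g$ and $\tilde g$ from Lemma 3.2. Put $\Delta=Dg-D\tilde g$. The operator $S(z)$ depends only on $K$ and $R$. By Lemma 3.4, $D\Delta(u)[z]=0$ whenever $|z|=u\in\Omega$. Hence $D\Delta(u)[a]=0$ for every component $a$ of $u$.

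Let $u=\sum_i\lambda_ip_i$ be regular, as in the preceding proof. Every point of the segment from $e=\sum_ip_i$ to $u$ has a positive multiple of each $p_i$ as a component. So $\Delta$ is constant on this segment, and $\Delta(u)=\Delta(e)$. By density, $\Delta$ is constant on $\Omega$. Thus $Q=\tilde Q$. $\square$

Theorem 2.1 follows from Lemma 3.1 and Theorems 2.2, 4.1 and 4.2.

Conditions (A2) and (B1) were used only to prove $K^*\subset K$. If $K$ is known to be self-dual, they can be dropped. In that case the result has a purely geometric form.

**Corollary 4.1** *A self-dual cone $K$ is homogeneous if and only if there is $h\in C^\infty(\Omega)$ such that*

$$
\nabla^2h(tu)=\nabla^2h(u)+(\log t)I,\qquad\nabla^2h(u+v)\succeq\nabla^2h(u)
$$

*for all $u\in\Omega$, $v\in K$ and $t>0$. Such an $h$ equals $\frac12\langle u\circ u,\log u\rangle$ up to a polynomial of degree at most two.*

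*Proof* If $K$ is homogeneous, take $h$ from the proof of Theorem 2.2. Conversely, put $g=\nabla h$ and $Q_u=D^2g(u)$. Differentiating the two hypotheses gives (3.4). The map $Dg(u)u-g(u)-u$ has derivative zero, so (3.3) holds after adding a constant to $g$. Thus the conclusions of Lemma 3.2 hold. The proofs of Theorems 4.1 and 4.2 then show that $K$ is homogeneous and that $D^3h$ is unique. $\square$

## 5 Examples

In this section, we apply the results to the two cones used in [1] and test the assumptions.

**Example 5.1 (the orthant)** The cone $\mathbb R^n_+$ is self-dual for $\langle\cdot,\cdot\rangle$ exactly when $R\mathbb R^n_+=\mathbb R^n_+$. Such an $R$ has one nonzero entry in each row. Being positive definite, it is diagonal. By Theorem 2.1, Assumptions A and B force $R$ to be diagonal and $Q_u(u^k)=U_k^2u^{-1}$. Within this class, neither choice in (1.2) can be changed.

**Example 5.2 (the semidefinite cone)** Let $K$ be the positive semidefinite cone, and let $R$ be a positive multiple of the identity, as in [1, Section 5]. By (2.4), the only term satisfying Assumptions A and B is

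$$
Q_U(Y)=2\int_0^\infty s\,(U+sI)^{-1}Y(U+sI)^{-1}Y(U+sI)^{-1}\,ds .
$$

It reduces to $Y^2U^{-1}$ when $U$ and $Y$ commute.

Two simpler expressions with the same reduction violate (B2), and hence (1.3), for every $\mu\in(0,1)$. To see this, take $U=\operatorname{diag}(1,\varepsilon)$ with $0<\varepsilon<1$, and use Lemma 3.1.

- For $Q_U(Y)=YU^{-1}Y$, take $E=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $\operatorname{tr}(UQ_U(E))=\varepsilon+\varepsilon^{-1}$, while $\operatorname{tr}E^2=2$. The last condition in (3.1) fails for small $\varepsilon$.
- For $Q_U(Y)=\frac12(Y^2U^{-1}+U^{-1}Y^2)$, take $E=\begin{pmatrix}1&1\\1&1\end{pmatrix}$. Then $\det Q_U(E)=-(1-\varepsilon^{-1})^2<0$. The second condition in (3.1) fails.

**Example 5.3 (conditions (A1) and (A2) are needed)** Let $K\subset\mathbb R^3$ be generated by the unit vectors $c_j$ in the directions

$$
\big(\cos(2\pi j/5),\ \sin(2\pi j/5),\ \sqrt{\cos(\pi/5)}\big),\qquad j\in\mathbb Z/5\mathbb Z.
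$$

We have $c_i^Tc_j\ge0$, and $c_j$ is orthogonal to the adjacent generators $c_{j+2}$ and $c_{j+3}$. So $K$ is self-dual for the standard inner product; see also [20]. Up to scalars it has finitely many automorphisms, so it is not homogeneous. Put

$$
Q^0_u(y)=\sum_j\frac{(c_j^Ty)^2}{c_j^Tu}\,c_j .
$$

For $y\in\Omega$, $-Q^0_u(y)$ is the ordinary gradient of the convex barrier $-\sum_j(c_j^Ty)^2\log c_j^Tu$.

(a) Take $R=\sum_jc_jc_j^T$ and $Q=R^{-1}Q^0$. This is the polyhedral LQP term of [4]. It satisfies (A1) and (3.1), and the barrier gives (B1). So Theorem 2.1 is false without (A2).

(b) Take $R=I$ and $\mu\le1/9$. Write $d=tu+w$ with $w\perp u$, and define

$$
Q_u(d)=t^2u+2tw+Q^0_u(w).
$$

This term is smooth in $u$ and quadratic in $d$. It satisfies $Q_u(u,d)=d$ and

$$
c_i^TQ_u(d)\ge\frac{(c_i^Td)^2}{c_i^Tu},\qquad u^TQ_u(d)\le5\|d\|^2. \tag{5.1}
$$

Hence (A2) holds, and (B2) holds by Lemma 3.1.

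The bounds (5.1) also hold for $Q^0$, and so for $Q^\sigma=\sigma Q+(1-\sigma)Q^0$ with $\sigma\in[0,1]$. For fixed $x\in\mathbb R^3$ and $y\in\Omega$, they confine all solutions of $u-\mu Q^\sigma_u(y)=x$ to one compact subset of $\Omega$. At $\sigma=0$ there is exactly one solution, and its Jacobian is positive definite. By homotopy invariance of the Brouwer degree, there is a solution at $\sigma=1$. This gives (B1), so Theorem 2.1 is false without (A1) when $\mu\le1/9$.

## 6 Conclusions

In this paper, we have classified the LQP terms that are quadratic in the previous iterate, are smooth gradients in the new iterate, and take values in the cone. Such a term with solvable subproblems and the three-point inequality exists exactly when the cone is homogeneous and self-dual for the proximal weight. It is then unique, and it satisfies (1.3) with the same constants as on the orthant.

The result does not cover nonsmooth terms or other kinds of dependence on the previous iterate, and we make no claim about the numerical efficiency of (2.2). We do not know whether symmetry of the cone still follows without (A1) if the full inequality (1.3) is required.
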